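\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\htau}{\widehat\tau_n}
\allowdisplaybreaks

\title{\bf Necessary and Sufficient Conditions for Consistent Graph-Based Change-Point Detection With Repeated Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based scans for data with repeated measurements combine counts of between-individual and within-individual edges. Their consistency has been established under assumed limits for these counts, with no rate and no description of the alternatives that are covered. In this paper, we give a necessary and sufficient condition for consistency on general graphs, together with a bound on the localization error. We then evaluate the condition for the Euclidean $k$-MST with any $k=o(n)$. Every change in the marginal density of the measurements is located with error $O_P(1)$, under arbitrary dependence within individuals. In random-effects models, a change in the dependence alone acts on the within-individual edges through one functional $\theta$. When $\theta$ moves between two finite values and the dimension is at least two, the scan is consistent if and only if $k\to\infty$, and the error is then $O_P(n/k)$. For fixed $k$, the within-individual edge counts have a Poisson limit. The results are illustrated on Gaussian models.
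\end{abstract}

\section{Introduction}

Change-point detection (CPD) asks whether the distribution of an ordered sequence of observations changes, and where. For multivariate data, a credible parametric family is often unavailable, and the two sides of a candidate split have to be compared nonparametrically.

Several families of methods serve this purpose. Distance-based methods \citep{matteson} compare average distances. Graph-based methods \citep{chenzhang,chuchen} count the edges of a similarity graph, following \cite{fr}, and their null theory is well developed \citep{zhuchen,tight,wu}. Under the alternative, \cite{hp} found the limit of the edge counts of the minimum spanning tree (MST). More recently, \cite{wu} proved consistency results for scans that combine several graphs, and \cite{ghoshal} obtained the optimal localization error $O_P(1)$ for a scan on a short Hamiltonian path. These works concern one independent observation per node.

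In longitudinal studies, each individual contributes several dependent measurements, and a change may affect only their dependence. \cite{zhang} treated the two-sample problem by building a graph on all the measurements and counting separately the edges that stay within an individual.

\cite{han} developed this idea into a max-type change-point scan, implemented with the $k$-MST for $k=9$. Their Theorem~3 shows that the test is consistent and that the localization error is $o_P(n)$. It rests on four assumptions: six graph functionals converge, five normalized edge counts converge, a function $\Lambda$ of these limits is positive, and the largest degree is $o_P(\sqrt{n/\log n})$. The theorem does not say which changes of distribution satisfy the assumptions. In fact, they require order $n$ within-individual edges in a graph with order $n$ edges, and we show that the $k$-MST never has this property for fixed distributions with densities.

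\subsection{Our Contributions}

We study the test and the estimator of \cite{han} without modifying them. For general graphs, Theorem~\ref{thm:general} replaces the assumed limits by a condition that is both necessary and sufficient. Under the first three assumptions of \cite{han}, it improves their error $o_P(n)$ to $O_P(1)$.

For the $k$-MST, we derive the behavior of the scan from the distributions themselves. Theorem~\ref{thm:within} gives the limit of the within-individual edge counts. Theorem~\ref{thm:main}, our main result, shows that changes in the marginal density are detected for every $k$, whereas changes in the dependence are subject to a sharp threshold in $k$. No smoothness of the densities is assumed. To our knowledge, neither the converse statements nor this threshold has appeared before.

Section~\ref{sec:stat} recalls the statistics. Section~\ref{sec:asym} states the results, Section~\ref{sec:ex} applies them to two models, and Section~\ref{sec:disc} lists the cases that remain open. All proofs are in the supplementary materials that follow.

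\section{Scan Statistics}\label{sec:stat}

Individuals $\mathbf y_u=(y_{u1},\ldots,y_{u\ell})$, $u=1,\ldots,n$, are independent, with $y_{uj}\in\mathbb R^d$. They have law $F_0$ for $u\le\tau$ and $F_1$ for $u>\tau$. The scan runs over $n_0\le t\le n_1$, where
\[
n_0/n\to x_0,\qquad p:=\tau/n\to\lambda,\qquad n_1/n\to x_1,\qquad 0<x_0<\lambda<x_1<1 .
\]
Let $G$ be a graph on the $N=n\ell$ measurements. Its edges split into $G_\out$, which join different individuals, and $G_\inn$, which do not. Let $D_{uv}$ count the edges between individuals $u$ and $v$, with $u=v$ allowed, and put $D_u=\sum_{v\ne u}D_{uv}$. As usual, $G$ is built without using the time order. Hence the law of $D=(D_{uv})$ is invariant under permutations within $\{1,\ldots,\tau\}$ and within $\{\tau+1,\ldots,n\}$.

The edge counts are
\begin{align*}
R_{\out,1}(t)&=\sum_{u<v\le t}D_{uv},& R_{\out,2}(t)&=\sum_{t<u<v}D_{uv},\\
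R_{\inn,1}(t)&=\sum_{u\le t}D_{uu},& R_{\inn,2}(t)&=\sum_{u>t}D_{uu},\\
R_{\out,w}(t)&=\frac{(n-t-1)R_{\out,1}(t)+(t-1)R_{\out,2}(t)}{n-2},& R_{\out,d}(t)&=R_{\out,1}(t)-R_{\out,2}(t).
\end{align*}
We write $P,E$ for the law of the data, and $\mathsf P,\mathsf E$ for a uniformly random permutation of the $n$ individuals. Standardizing $R_{\out,w}$, $R_{\out,d}$ and $R_{\inn,1}$ under $\mathsf P$ gives $Z_{\out,w}$, $Z_{\out,d}$ and $Z_\inn$. With $\varrho_n=\mathsf E\{Z_{\out,d}(t)Z_\inn(t)\}$, let
\[
\tilde Z_\inn(t)=\frac{Z_\inn(t)-\varrho_nZ_{\out,d}(t)}{\sqrt{1-\varrho_n^2}},\qquad
M(t)=\max\{Z_{\out,w}(t),|Z_{\out,d}(t)|,|\tilde Z_\inn(t)|\}.
\]
A statistic with a vanishing denominator is set to zero. The test rejects when $\max_tM(t)$ exceeds $c_{\alpha,n}=\inf\{c:\mathsf P(\max_tM(t)>c)\le\alpha\}$, and $\htau$ is the smallest maximizer of $M$. As in \cite{han}, the test is \emph{consistent} if its power tends to one at every level $\alpha\in(0,1)$, and $\htau$ is \emph{consistent} if $\htau/n\to\lambda$ in probability.

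Let $a$ and $a'$ be the vectors $(D_u)$ and $(D_{uu})$ after centering and scaling to unit length, a constant vector being sent to zero. For $u\ne v$, define
\[
\mu_u=\frac{D_u}{n-2}-\frac{|G_\out|}{(n-1)(n-2)},\qquad \tilde D_{uv}=D_{uv}-\mu_u-\mu_v,
\]
and put
\[
\sigma^2=\sum_{u<v}\tilde D_{uv}^2,\quad
\beta_1(t)=\frac{t(n-t)}{n(n-1)},\quad
\beta_2(t)=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}.
\]
The next lemma is the finite-population Hoeffding decomposition, which is also used by \cite{wu}.

\begin{lemma}\label{lem:rep}
We have $\sum_{v\ne u}\tilde D_{uv}=0$ for every $u$, $\sigma^2=\sum_{u<v}D_{uv}^2-\sum_u\mu_uD_u$, $\varrho_n=a^\top a'$, and
\[
Z_{\out,d}(t)=\frac{\sum_{u\le t}a_u}{\sqrt{\beta_1(t)}},\qquad
Z_\inn(t)=\frac{\sum_{u\le t}a'_u}{\sqrt{\beta_1(t)}},\qquad
Z_{\out,w}(t)=\frac{\sum_{u<v\le t}\tilde D_{uv}}{\sigma\sqrt{\beta_2(t)}}.
\]
\end{lemma}
See Section~\ref{pf:rep} for the proof. It follows that $\tilde Z_\inn$ has the same form as $Z_{\out,d}$, with a centered coefficient vector of length one or zero. We call these two statistics \emph{linear}.

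\section{Asymptotics of the Scan Statistics and Consistency}\label{sec:asym}

Throughout, $O(\cdot)$ denotes an upper bound only.

\subsection{Consistency for General Graphs}

In this subsection, $d$, $\ell$, $F_0$ and $F_1$ may depend on $n$. Define
\[
\xi_u=I_{u\le\tau}-p,\quad s_u=\sum_{v\ne u}D_{uv}\xi_v,\quad \Delta_n=M(\tau),\quad
V_n=1+\frac1{\sigma^2}\sum_u\Big(s_u^2+\frac{D_u^2}{n^2}\Big),
\]
with $V_n=1$ if $\sigma=0$. Here $\Delta_n$ is the signal, and $V_n$ bounds the noise of $Z_{\out,w}$ under the alternative.

\begin{condition}\label{c:V}
$V_n=O_P(1)$.
\end{condition}
\begin{condition}\label{c:hub}
$P(a\neq0)\to1$ and $\max_u|a_u|\to0$ in probability.
\end{condition}

\begin{theorem}\label{thm:general}\leavevmode
\begin{enumerate}
\item For any graph, all large $n$, all $\alpha\in(0,1)$ and all $r\ge1$,
\[
c_{\alpha,n}\le \frac C{\sqrt\alpha},\qquad
P(|\htau-\tau|\ge r)\le E\min\Big\{1,\frac{CnV_n}{r\Delta_n^2}\Big\},
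\]
where $C$ depends only on $x_0$, $x_1$ and $\lambda$.
\item Under Conditions~\ref{c:V} and~\ref{c:hub}, the following are equivalent: (i) $\Delta_n\to\infty$ in probability; (ii) the test is consistent; (iii) $\htau$ is consistent.
\end{enumerate}
\end{theorem}
See Section~\ref{pf:general} for the proof.

\begin{remark}
Assumption~1 of \cite{han} gives $\sum_uD_u^2=O_P(n)$ and positive limits for $\sigma^2/n$ and for the empirical variance of the $D_u$; positivity is needed for their $\Lambda$ to be defined. Since $|s_u|\le D_u$, Condition~\ref{c:V} follows, and their Assumption~4 then gives Condition~\ref{c:hub}. Under their Assumptions~1--3, $\Delta_n/\sqrt n\to\Lambda>0$. Part~1 therefore yields their Theorem~3 without Assumption~4, and with $\htau-\tau=O_P(1)$. Part~2 shows that arbitrarily slow divergence of $\Delta_n$ suffices, and that divergence is necessary.
\end{remark}

\subsection{Limits of the Within-Individual Process}

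We now turn to the $k$-MST, the union of $k$ successive edge-disjoint minimum spanning trees. Let $f_i$ be the average of the $\ell$ marginal densities under $F_i$, for $i=0,1$.

\begin{condition}\label{c:mst}
The quantities $d\ge1$, $\ell\ge2$, $F_0$ and $F_1$ are fixed. Each measurement has a Lebesgue density, and the measurements of an individual are almost surely distinct. The graph $G$ is the Euclidean $k$-MST with $1\le k=k_n=o(n)$.
\end{condition}

\begin{condition}\label{c:re}
Under $F_i$, there is a random effect $z\sim\pi_i$ given which the measurements are independent with a common density $g_i(\cdot\mid z)$.
\end{condition}

Under Condition~\ref{c:re}, define
\[
\theta_i=\iint\frac{g_i(x\mid z)^2}{f_i(x)}\,dx\,\pi_i(dz)\in[1,\infty].
\]

\begin{remark}
The number $\theta_i-1$ is the $\chi^2$-information between one measurement and the random effect. Equivalently, $\theta_i=\int q_i(x,x)/f_i(x)\,dx$, where $q_i(x,y)=\int g_i(x\mid z)g_i(y\mid z)\pi_i(dz)$ is the joint density of two measurements of one individual. Condition~\ref{c:re} holds in all the simulation models of \cite{han}.
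\end{remark}

\begin{remark}
Under Condition~\ref{c:mst}, $|G|\sim kN$ and $|G_\inn|=o_P(kn)$; see (\ref{eq:basic}). For bounded $k$, the limit $b_5$ of the empirical variance of the $D_{uu}$, by which \cite{han} divide to define $\Lambda$, is thus zero. For unbounded $k$, $|G_\out|/n$ has no finite limit. Hence their consistency theorem covers none of the cases below.
\end{remark}

\begin{theorem}\label{thm:within}
Assume Conditions~\ref{c:mst} and~\ref{c:re}, $f_0=f_1$, and $\theta_0,\theta_1<\infty$. The null hypothesis $F_0=F_1$ is allowed.
\begin{enumerate}
\item If $k$ is fixed, then $\{R_{\inn,1}([nx]):0\le x\le1\}$ converges in finite dimensional distributions to a Poisson process $\Pi$ with intensity $(\ell-1)k\theta_0$ on $[0,\lambda]$ and $(\ell-1)k\theta_1$ on $(\lambda,1]$. In the same sense, for $0<x<1$ and with $0/0=0$,
\[
Z_\inn([nx])\Longrightarrow\frac{\Pi(x)-x\Pi(1)}{\sqrt{x(1-x)\Pi(1)}}.
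\]
\item If $k\to\infty$, then in $L^2$,
\[
\frac{R_{\inn,1}(\tau)}k\to(\ell-1)\lambda\theta_0,\qquad
\frac{R_{\inn,2}(\tau)}k\to(\ell-1)(1-\lambda)\theta_1.
\]
\end{enumerate}
\end{theorem}
See Section~\ref{pf:within} for the proof. The limit in part~1 has an atom at zero. It therefore differs from the Gaussian null limit that \cite{han} obtain when $|G_\inn|$ has order $n$.

\subsection{Consistency for the $k$-MST}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{c:mst}.
\begin{enumerate}
\item If $f_0\ne f_1$, then the test is consistent and $\htau-\tau=O_P(1)$.
\item Suppose that $f_0=f_1$ and that Condition~\ref{c:re} holds.
\begin{enumerate}
\item If $\theta_0$ and $\theta_1$ are finite and different, and $k\to\infty$, then the test is consistent and $\htau-\tau=O_P(n/k)$.
\item If exactly one of $\theta_0$ and $\theta_1$ is infinite, then the test and $\htau$ are consistent, whether or not $k\to\infty$.
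\item If $\theta_0$ and $\theta_1$ are finite, $d\ge2$, and $k\not\to\infty$, then neither the test nor $\htau$ is consistent.
\end{enumerate}
\end{enumerate}
\end{theorem}
See Section~\ref{pf:main} for the proof.

\begin{remark}
For random-effects models with finite $\theta_0,\theta_1$ and $d\ge2$, the theorem gives two equivalences. With bounded $k$, the procedure is consistent if and only if $f_0\ne f_1$. With $f_0=f_1$ and $\theta_0\ne\theta_1$, it is consistent if and only if $k\to\infty$.

The rate in part~1 is optimal unless $F_0$ and $F_1$ are mutually singular, since the models with change-points $\tau$ and $\tau+1$ differ in one individual. In part~2(a), the choice $k=[n/r_n]$ gives error $O_P(r_n)$ for any $r_n\to\infty$ with $r_n=o(n)$.
\end{remark}

\section{Examples}\label{sec:ex}

First let $y_{uj}=\sqrt\rho\,z_u+\sqrt{1-\rho}\,\varepsilon_{uj}$, where $0\le\rho<1$ and all the vectors $z_u,\varepsilon_{uj}$ are independent $N_d(0,I_d)$. The marginal law does not involve $\rho$, and
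\[
\theta=\int\{2\pi(1-\rho^2)\}^{-d/2}\exp\Big\{-\frac{(1-\rho)|x|^2}{2(1+\rho)}\Big\}dx=(1-\rho)^{-d}.
\]
For $d\ge2$ and $k=o(n)$, a change in $\rho$ is therefore detected and located consistently exactly when $k\to\infty$.

Next consider the Gaussian Setting~2 of \cite{han}, which is their example of a within-individual change. Given $\omega\sim U(1,1.2)$, the measurements are centered Gaussian vectors with covariance $vI_d$ and cross-covariance $cI_d$. Here $v=2+\omega^2$, and $c$ changes from $1.1$ to $1.3$. Thus $f_0=f_1$, and
\[
q(x,x)=E_\omega\Big[(2\pi)^{-d}(v^2-c^2)^{-d/2}\exp\{-|x|^2/(v+c)\}\Big]
\]
is strictly increasing in $c$. Since $v+c<5$ and $f_0$ is at least a constant times $e^{-|x|^2/6}$, we get $\theta_0<\theta_1<\infty$. For every fixed $d\ge2$, the $9$-MST scan is thus inconsistent in this model, while every $k\to\infty$ with $k=o(n)$ gives consistency.

This does not conflict with the high power that \cite{han} report for $n=100$ and $d\ge40$. In these models $\theta$ grows exponentially with $d$, and the Poisson limit cannot be accurate until $n$ is large compared with $k\theta$.

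\section{Discussion}\label{sec:disc}

In this paper, we characterized the consistency of the max-type scan for repeated measures, first through the graph and then through the distributions. With $k$ trees, about $(\ell-1)k\theta$ edges fall within individuals, however large $n$ is. This is why $k$ must grow if a change in dependence is to be detected with probability tending to one.

Some cases with $f_0=f_1$ remain open. We have not treated $\theta_0=\theta_1<\infty$ with $k\to\infty$, the case $\theta_0=\theta_1=\infty$, or dependence outside Condition~\ref{c:re}. The converse in part~2(c) is proved only for $d\ge2$, and we do not prove a lower bound matching the rate $n/k$. When $d$ grows with $n$, Theorem~\ref{thm:general} still applies, but $\Delta_n$ has to be evaluated by other means.

\section*{Supplementary Materials}
\appendix
\section{Proofs}

The positive constants $c,C$ may change between lines and do not depend on $n$. They do not depend on $k$ either, unless $k$ is declared fixed.

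\subsection{Proof of Lemma~\ref{lem:rep}}\label{pf:rep}

Both $R_{\out,d}(t)=\sum_{u\le t}D_u-|G_\out|$ and $R_{\inn,1}(t)$ are, up to constants, sums drawn without replacement. This gives the formulas for $Z_{\out,d}$, $Z_\inn$ and $\varrho_n$.

Since $(n-2)\mu_u+\sum_v\mu_v=D_u$, the rows of $\tilde D$ sum to zero. Hence $\tilde D$ is orthogonal to the array $(\mu_u+\mu_v)_{u<v}$, which gives the formula for $\sigma^2$ and also $\sigma^2\le\sum_{u<v}D_{uv}^2$. The zero row sums imply
\[
\tilde R(t):=\sum_{u<v\le t}\tilde D_{uv}=\sum_{t<u<v}\tilde D_{uv},\qquad
R_{\out,w}(t)=\tilde R(t)+\frac{(t-1)(n-t-1)}{n-2}\sum_u\mu_u .
\]
The products $\tilde D_{uv}\tilde D_{u'v'}$, summed over two pairs sharing two, one or no indices, give $\sigma^2$, $-2\sigma^2$ and $\sigma^2$, respectively. If $p_j$ is the probability that $j$ given individuals are among the first $t$, then $\mathsf E\tilde R(t)=0$ and $\mathsf E\tilde R(t)^2=\sigma^2(p_2-2p_3+p_4)=\sigma^2\beta_2(t)$. \qed

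\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

By invariance, we may fix $D$ and then permute the individuals uniformly within each segment. Write $P_*,E_*$ for this randomization. It leaves $\Delta_n$, $V_n$, $c_{\alpha,n}$, $\max_u|a_u|$ and the statistics at $\tau$ unchanged. \cite{ghoshal} use this randomization for paths, where they also bound the localization error by the signal at $\tau$. The reverse martingales below are classical, and martingales of this kind are used under the permutation null by \cite{wu}.

\emph{Step 1: a maximal inequality.} As $t$ decreases from $\tau$, the individual removed at each step is uniform among those remaining. Thus an average over the first $t$ individuals, or over their pairs, is a $P_*$-martingale. By Lemma~\ref{lem:rep}, each $Z\in\{Z_{\out,w},Z_{\out,d},\tilde Z_\inn\}$ has the form $Z(t)=w(t)U(t)$, where $U$ is such a martingale and $U(\tau)=Z(\tau)$. Here $w(t)^2$ equals
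\[
\frac{t(n-\tau)}{\tau(n-t)}\qquad\text{or}\qquad\frac{t(t-1)(n-\tau)(n-\tau-1)}{\tau(\tau-1)(n-t)(n-t-1)}
\]
for the linear statistics and for $Z_{\out,w}$, respectively. Reversing time changes the signs of the linear statistics and preserves $Z_{\out,w}$ and $V_n$, so the same construction applies for $t\ge\tau$. On the whole window,
\begin{equation}\label{eq:w}
c\le w(t)\le1-|t-\tau|/(2n).
\end{equation}

Let $t\le\tau$. The variance formula for sampling without replacement gives $\mathrm{Var}_*Z(t)\le C(\tau-t)/n$ for the linear statistics. For $Z_{\out,w}$, the row sums of the block $(\tilde D_{uv})_{u,v\le\tau}$ are
\[
r_u=\sum_{v\ne u}\tilde D_{uv}\xi_v=s_u+2\mu_u\xi_u-\sum_v\mu_v\xi_v .
\]
For $u\le\tau$, they differ from $s_u+2(1-p)D_u/(n-2)$ by a constant. Hence $\sum_{u\le\tau}(r_u-\bar r)^2\le C\sigma^2V_n$, where $\bar r$ is their mean.

Apply the centering of Lemma~\ref{lem:rep} to this block. Up to a nonrandom term, $\tilde R(t)$ is the sum of $\frac{t-1}{\tau-2}\sum_{u\le t}r_u$ and a quadratic sum whose coefficients have zero row sums and sum of squares at most $\sigma^2$. By the variance formulas of Section~\ref{pf:rep}, with $\tau$ in place of $n$, each has variance at most $C\sigma^2V_n(\tau-t)/n$. Doob's inequality on both sides of $\tau$ now gives
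\begin{equation}\label{eq:doob}
E_*\max_{|t-\tau|\le j}\{U(t)-U(\tau)\}^2\le CV_nj/n,
\end{equation}
where $V_n$ may be replaced by $1$ for the linear statistics. Since $0<w\le1$ and $\Delta_n\ge0$,
\begin{equation}\label{eq:local}
E_*\max_{|t-\tau|\le j}\{M(t)-\Delta_n\}_+^2\le CV_nj/n .
\end{equation}

\emph{Step 2: proof of part 1.} Under $\mathsf P$, the same representation holds with $n_1$ in place of $\tau$, and $\mathsf EU(n_0)^2\le C$. Hence $\mathsf E\max_tM(t)^2\le C$, which bounds $c_{\alpha,n}$.

If a component of $M(t)$ is at least $\Delta_n$, then by (\ref{eq:w}) its martingale satisfies
\[
|U(t)-U(\tau)|\ge\Delta_n\{1/w(t)-1\}\ge\Delta_n|t-\tau|/(2n).
\]
Apply (\ref{eq:doob}) on each range $2^jr\le|t-\tau|<2^{j+1}r$ and sum over $j\ge0$. For each component, this gives
\begin{equation}\label{eq:peel}
P_*(\text{it is at least $\Delta_n$ at some $t$ with }|t-\tau|\ge r)\le\frac{CnV_n}{r\Delta_n^2},
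\end{equation}
again with $1$ in place of $V_n$ for the linear statistics. As $M(\htau)\ge\Delta_n$, part~1 follows.

\emph{Step 3: proof of part 2.} By part~1, (i) implies (ii) and (iii). Suppose that (i) fails. Along a subsequence there are $K,\eta>0$ and $\epsilon_n\to0$ such that
\[
A_n=\{\Delta_n\le K,\ V_n\le K,\ 0<\max_u|a_u|\le\epsilon_n\}
\]
has probability at least $\eta$. We use the theorem of \cite{hajek}: a standardized sum drawn without replacement is asymptotically standard normal if the sampling fraction stays away from $0$ and $1$ and the largest squared deviation in the population is negligible relative to the sum of squared deviations. It applies to every sequence of matrices in $A_n$, and hence uniformly on $A_n$.

Let $\alpha<1/2$ and let $q_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. On $A_n$, $\mathsf P(|Z_{\out,d}(\tau)|>q_\alpha)\to2\alpha$, so $c_{\alpha,n}\ge q_\alpha$ for large $n$. For small $\alpha$, (\ref{eq:local}) gives
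\[
P_*\big(\max_tM(t)>q_\alpha\big)\le CK/(q_\alpha-K)^2\le1/2 .
\]
The power is then at most $1-\eta/2$ along the subsequence, and (ii) fails.

On $A_n$ we also have $|\sum_{u\le\tau}a_u|\le K$, so the two segment means of $a$ are $O(1/n)$. In one of the segments, the sum of squared deviations from the segment mean is therefore at least $1/3$. Let $t^*\in\{n_0,n_1\}$ lie in that segment. Under $P_*$, $Z_{\out,d}(t^*)$ has variance at least $c$ and is asymptotically normal after standardization. Whatever its mean, $P_*\{M(t^*)>K+1\}\ge2\eta'$ for a constant $\eta'>0$.

By (\ref{eq:local}), there is $\epsilon>0$ with $P_*\{\max_{|t-\tau|\le\epsilon n}M(t)>K+1\}\le\eta'$ on $A_n$. Thus $P(|\htau-\tau|>\epsilon n)\ge\eta\eta'$ along the subsequence, and (iii) fails. \qed

\subsection{Properties of the $k$-MST}

Order pairs of points by length, and break ties lexicographically. For finite $X\subset\mathbb R^d$, let $\mathcal E_0$ be the set of all pairs, let $\mathcal T_s$ be the minimum spanning forest of $\mathcal E_{s-1}$, and put $\mathcal E_s=\mathcal E_{s-1}\setminus\mathcal T_s$. The $k$-MST is $G(X)=\mathcal T_1\cup\cdots\cup\mathcal T_k$. As in \cite{js}, we analyze it by Kruskal's rule: an edge of $\mathcal E_{s-1}$ lies outside $\mathcal T_s$ exactly when its ends are joined by a path of earlier edges of $\mathcal E_{s-1}$. We write $x\sim y$ for adjacency.

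A degree bound of order $k$ is noted by \cite{zhuchen}. We include a proof, based on the cone argument of \cite{stone}.

\begin{lemma}\label{lem:mst}
There is $\gamma=\gamma(d)\ge12$ with the following properties.
\begin{enumerate}
\item[(a)] If $X\subset Y$, every edge of $G(Y)$ with both ends in $X$ belongs to $G(X)$.
\item[(b)] Every degree in $G(X)$ is at most $\gamma k$.
\item[(c)] Inserting a point creates at most $\gamma k$ edges and destroys at most $\gamma k$ edges.
\item[(d)] Any two points of $X$ have a common non-neighbor, distinct from both, in every subset of $X$ with at least $3\gamma k$ points. If $|X|\ge3\gamma k$, then $|G(X)|=k(|X|-1)$.
\item[(e)] If $m$ sets of diameter at most $\delta$ cover all but $N'$ points of $X$, then at most $k(3\gamma km+N')$ edges of $G(X)$ are longer than $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Kruskal's rule and induction give $\mathcal E_s(X)\subset\mathcal E_s(Y)$ for all $s$.

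(b) Cover space by $\gamma/12$ cones with apex $x$, within each of which all angles are less than $60^\circ$. For $y,y'$ in one cone, $|y-y'|<\max(|x-y|,|x-y'|)$. Suppose that $x$ has $12k$ neighbors in one cone. Order them by their edges to $x$, and let $H$ and $H'$ be the first and the last $6k$ of them.

As $G(X)$ is a union of $k$ forests, fewer than $12k^2$ edges join $H$ to $H'$. So more than $2k$ points of $H'$ have fewer than $3k$ neighbors in $H$. Two of these, $y$ before $y'$, are joined to $x$ in the same forest $\mathcal T_s$, and they have a common non-neighbor $y''\in H$. The path $x,y,y'',y'$ lies in $\mathcal E_{s-1}$, and all its edges precede $xy'$. This contradicts $xy'\in\mathcal T_s$.

(c) By (a), every new edge meets the new point. The total number of edges cannot decrease, because $|\mathcal T_s|$ is the size of a largest forest in $\mathcal E_{s-1}$, and this set grows.

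(d) The first claim follows from (b). It shows that $\mathcal E_k$ is connected when $|X|\ge3\gamma k$, so every $\mathcal T_s$ with $s\le k$ is a spanning tree.

(e) By (d), the edges of $\mathcal E_{s-1}$ of length at most $\delta$ form at most $3\gamma km+N'$ components. By Kruskal's rule, $\mathcal T_s$ has fewer edges longer than $\delta$ than there are components.
\end{proof}

Since $k=o(n)$, part (e) and tightness of the marginal laws imply that the expected number of edges longer than any fixed $\delta$ is $o(kn)$. The expected number of within-individual pairs at distance at most $\delta$ is at most $n$ times a quantity that vanishes as $\delta\to0$. Moreover, $|G_\out|\le\sum_{u<v}D_{uv}^2\le\ell^2|G_\out|$, $D_u=O(k)$ and $\mu_u=O(k/n)$. Under Condition~\ref{c:mst}, we conclude that
\begin{equation}\label{eq:basic}
|G_\inn|=o_P(kn),\qquad P(ckn\le\sigma^2\le Ckn)\to1,\qquad V_n=O_P(k).
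\end{equation}

The next lemma is a version of the limit of \cite{hp} for dependent groups of points. Consider independent groups of finitely many types. A group of type $i$ has a fixed law and consists of a fixed number of exchangeable, almost surely distinct points with marginal density $f_i$. Individuals are of this form after their measurements are put in random order, which does not affect $D$. Let $X_i$ be the set of points of type $i$, and let $\deg_i(x)$ count the neighbors of $x$ in $X_i$.

\begin{lemma}\label{lem:lln}
Let $X=\bigcup_iX_i$ have $N$ points, with $|X_i|/N\to p_i>0$ and $k=o(N)$. Put $\bar f=\sum_ip_if_i$. For bounded measurable $g$, in $L^1$,
\[
\frac1{2kN}\sum_{x\in X_i}\sum_{y\in X_j,\,y\sim x}g(x)g(y)\to\int g^2\,\frac{p_if_i\,p_jf_j}{\bar f}.
\]
If all the $f_i$ coincide and $k\to\infty$, then $E\sum_x|\deg_i(x)-p_i\deg(x)|=o(kN)$.
\end{lemma}

\begin{proof}
Divide space into cubes of side $h$. Write $o_h(1)$ for a quantity whose upper limit in $N$ vanishes as $h\to0$. Call a point \emph{solitary} if its cube contains no other point of its group. Let $f_i^h(x)$ be $f_i(x)$ times the conditional probability that a point of type $i$ at $x$ is solitary, and let $\hat f_i^h$ be the cubewise average of $f_i^h$. Both functions tend to $f_i$ in $L^1$ as $h\to0$.

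For a cube $Q$, put $m_{iQ}=p_i\int_Qf_i^h$ and $m_Q=\sum_im_{iQ}$. Choose a finite family of cubes with $m_Q>0$ whose complement has $\bar f$-mass $o_h(1)$. Below, $Q$ ranges over this family.

Let $G'=\bigcup_QG(X\cap Q)$. By Lemma~\ref{lem:mst}(a), an edge of $G(X)\setminus G'$ is longer than $\delta$, or has an end outside the family, or has an end within $\delta$ of a face of a cube. Use parts (b) and (e), and let $N\to\infty$ and then $\delta\to0$. This gives $E|G(X)\setminus G'|=kN\,o_h(1)$. Since $|G'|\le kN=|G(X)|+k$, the same holds for $G'\setminus G(X)$.

Next delete the points that are not solitary. Each group now has at most one point in $Q$. Given their numbers $N_{iQ}$, the points in $Q$ are therefore independent, and those of type $i$ have density proportional to $f_i^h$. Couple each of them maximally, and independently, with a uniform point of $Q$. Let $G_Q$ be the $k$-MST of these uniform points, which inherit the types. The expected number of points deleted or moved is at most
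\[
\sum_i|X_i|\big(\|f_i-f_i^h\|_1+\|f_i^h-\hat f_i^h\|_1\big)=N\,o_h(1).
\]
By Lemma~\ref{lem:mst}(c), $G(X)$ and $\bigcup_QG_Q$ differ in $kN\,o_h(1)$ edges on average. Both sums in the lemma change by a bounded amount per edge, so it suffices to evaluate them on the graphs $G_Q$.

Given the counts and the locations, the types in $G_Q$ are allocated uniformly at random. Also $N_{iQ}/N\to m_{iQ}$ in probability. By Lemma~\ref{lem:mst}(d), the number of ordered adjacent pairs of types $(i,j)$ has conditional mean $2kN\{m_{iQ}m_{jQ}/m_Q+o_P(1)\}$. Its conditional variance is $O(k^2N)$. Indeed, with $N_Q=\sum_iN_{iQ}$, there are $O(k^2N_Q)$ pairs of edges with a common end, and each of the $O(k^2N_Q^2)$ other pairs contributes a covariance $O(1/N_Q)$.

For bounded uniformly continuous $g$, the normalized sum is thus within $o_h(1)$, in $L^1$, of the stated integral with each $f_i$ replaced by $\hat f_i^h$. The map $z\mapsto z_iz_j/\sum_rz_r$ is Lipschitz on the nonnegative orthant, so we may let $h\to0$. For general $g$, approximate in $L^1(\bar f)$ by uniformly continuous functions with the same bound, and control the error by Lemma~\ref{lem:mst}(b).

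Finally, $\deg_i(x)$ is conditionally hypergeometric in $G_Q$. So the last sum in the lemma, taken over $G_Q$, has conditional mean at most $N_Q\sqrt{\gamma k}+\gamma k|N_{iQ}-p_iN_Q|$. When the $f_i$ coincide, $\sum_Q|m_{iQ}-p_im_Q|=o_h(1)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:within}}\label{pf:within}

In this subsection $f_0=f_1=f$, and $\|\cdot\|$ is the norm of $L^2(f)$. Within-individual edges form a vanishing fraction of $G$, so Lemma~\ref{lem:lln} does not count them. We estimate instead the probability that two inserted points become adjacent.

Let $e(x,y;B)$ indicate that $x\sim y$ in $G(B\cup\{x,y\})$. It is decreasing in $B$ by Lemma~\ref{lem:mst}(a). For nonnegative $\psi\in L^2(f)$ and a fixed integer $s$, define
\begin{align*}
J(\psi;B)&=\frac N{2k}\iint\psi(x)\psi(y)e(x,y;B)f(x)f(y)\,dx\,dy,\\
\underline J(\psi;B)&=\inf_{|S|\le s}J(\psi;B\cup S).
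\end{align*}
The infimum is universally measurable.

Suppose that $B$ contains at least $cn$ independent points with density $f$. Discard its other points and use exchangeability and Lemma~\ref{lem:mst}(b). This gives the first of the following bounds, and the Cauchy--Schwarz inequality gives the second:
\begin{equation}\label{eq:crude}
\begin{gathered}
\sup_xE\int e(x,y;B)f(y)\,dy\le \frac{Ck}n,\\
E\iint\psi(x)\psi'(y)e(x,y;B)f(x)f(y)\,dx\,dy\le\frac{Ck}n\|\psi\|\|\psi'\|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:adj}
Let $B$ consist of the measurements of all but a fixed number of individuals. For every integer $r\ge1$ and large $n$, $EJ(\psi;B)^r\le C_r\|\psi\|^{2r}$. Both $J(\psi;B)$ and $\underline J(\psi;B)$ converge to $\|\psi\|^2$ in $L^r$.
\end{lemma}

\begin{proof}
Split the individuals into $r$ independent blocks $B_1,\ldots,B_r$ of nearly equal size. By monotonicity, $J(\psi;B)^r\le\prod_jJ(\psi;B_j)$, and (\ref{eq:crude}) gives the moment bound. Since $0\le\underline J\le J$, it remains to prove
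\begin{equation}\label{eq:two}
\underline J(\psi;B)\ge\|\psi\|^2-o_P(1),\qquad\limsup_nEJ(\psi;B)\le\|\psi\|^2 .
\end{equation}
By (\ref{eq:crude}), replacing $\psi$ by $\psi\wedge K$ lowers $EJ$ by at most $C\|\psi\|\,\|\psi-\psi\wedge K\|$. It does not increase $\underline J$. After rescaling, we may therefore assume $0\le\psi\le1$.

\emph{Lower bound.} Add a set $W$ of $[\epsilon N]$ independent points with density $f$, regarded as groups of a third type. Let $Y$ be the sum of $\psi(x)\psi(y)$ over ordered pairs in $W$ that are adjacent in $G(B\cup W)$. By Lemma~\ref{lem:lln}, $Y/(2kN)\to\epsilon^2\|\psi\|^2/(1+\epsilon)$ in $L^1$, and so the same holds for $E(Y\mid B)/(2kN)$.

Inserting a set $S$ with $|S|\le s$ destroys at most $\gamma ks$ edges. Each surviving edge $xy$ within $W$ has $e(x,y;B\cup S)=1$. Hence, for all such $S$,
\[
E(Y\mid B)-2\gamma ks\le2kN\epsilon^2J(\psi;B\cup S).
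\]
Taking the infimum over $S$ and letting $\epsilon\to0$ proves the first half of (\ref{eq:two}).

\emph{Upper bound.} First take $\psi=1$, and use the grid from the proof of Lemma~\ref{lem:lln}. If $x$ and $y$ lie in different cubes, then $x$ is within $\delta$ of a face or $|x-y|>\delta$. By (\ref{eq:crude}), pairs of the first kind contribute to $EJ$ an amount that vanishes as $\delta\to0$. For the second kind, reduce $B$ to one measurement per individual. Exchangeability and Lemma~\ref{lem:mst}(e) then bound the contribution by $(N/k)\,o(kn)/n^2=o(1)$. So only pairs in a common cube matter.

Let $f^h=\min(f_0^h,f_1^h)$. By (\ref{eq:crude}), replacing $f(x)f(y)$ with $f^h(x)f^h(y)$ changes their contribution by at most $C\|f-f^h\|_1=o_h(1)$. Keep only the solitary points of $B$, and retain such a point $x$ of type $i$ independently with probability $f^h(x)/f_i^h(x)$.

Let $B$ comprise $n'$ individuals, and let $Q$ be a cube with $\nu_Q=\int_Qf^h>0$. The number $N_Q$ of retained points in $Q$ is binomial with parameters $n'$ and $\ell\nu_Q$. Given $N_Q$, these points are independent with density $f^h/\nu_Q$ on $Q$. A $k$-MST on $N_Q+2$ points has at most $k(N_Q+1)$ edges. By monotonicity and exchangeability,
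\[
E\iint_{Q\times Q}e(x,y;B)f^h(x)f^h(y)\,dx\,dy\le\nu_Q^2\,E\frac{2k}{N_Q+2}\le\frac{2k\nu_Q}{n'\ell}.
\]
Summing over all cubes and letting $h\to0$ gives $\limsup EJ(1;B)\le1$.

For general $\psi$, put $\psi'=\sqrt{1-\psi^2}$. Then $\psi(x)\psi(y)+\psi'(x)\psi'(y)\le1$, so $J(\psi;B)\le J(1;B)-J(\psi';B)$. The lower bound for $\psi'$ yields $\limsup EJ(\psi;B)\le1-\|\psi'\|^2=\|\psi\|^2$.
\end{proof}

\emph{Product moments.} Put $\psi_{i,z}=g_i(\cdot\mid z)/f$. For later use, we allow a truncation level $K\in[1,\infty]$. Give a measurement $x$ of an individual with law $F_i$ and effect $z$ the weight $(\psi_{i,z}(x)\wedge K)/\psi_{i,z}(x)$. Let $D_{uu}^K\le D_{uu}$ be the sum, over the edges within $u$, of the product of the two weights. Put $\theta_i^K=\int\|\psi_{i,z}\wedge K\|^2\pi_i(dz)$. The choice $K=\infty$ gives $D_{uu}$ and $\theta_i$.

Fix $m$, and take distinct individuals $u_1,\ldots,u_m$ in prescribed segments $i_1,\ldots,i_m$. We claim that, whenever the $\theta_{i_r}^K$ are finite,
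\begin{equation}\label{eq:prod}
E\prod_{r=1}^mD_{u_ru_r}^K=\{1+o(1)\}\prod_{r=1}^m\frac{(\ell-1)k\theta_{i_r}^K}n .
\end{equation}
By exchangeability, the left side is $\binom\ell2^m$ times the term in which the first two measurements $x_r,x_r'$ of each $u_r$ are adjacent. Condition on the effects $z_r$, and write $\psi_r=\psi_{i_r,z_r}\wedge K$. Let $B$ contain the other individuals, and let $S_r$ contain the measurements of $u_1,\ldots,u_m$ other than $x_r,x_r'$. The adjacency indicator is $e_r'=e(x_r,x_r';B\cup S_r)$, which is at most $e_r=e(x_r,x_r';B)$. Thus
\[
0\le\prod_re_r-\prod_re_r'\le\sum_r(e_r-e_r')\prod_{j\ne r}e_j .
\]
In the $r$th summand, integrate first over $x_r,x_r'$, which are conditionally independent of $S_r$. With $J_r=J(\psi_r;B)$ and $s=m\ell$, it follows that $(N/2k)^m$ times the weighted conditional mean of $\prod_re_r'$ lies between
\[
E\prod_rJ_r-\sum_rE\Big\{(J_r-\underline J_r)\prod_{j\ne r}J_j\Big\}\qquad\text{and}\qquad E\prod_rJ_r .
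\]
By Lemma~\ref{lem:adj} and H\"older's inequality, it tends to $\prod_r\|\psi_r\|^2$ and is bounded by a constant multiple of this product. Dominated convergence over the effects proves (\ref{eq:prod}), since $\binom\ell2 2k/N=(\ell-1)k/n$.

\emph{Part 2.} Let $R_i^K$ be the sum of $D^K_{uu}$ over segment $i$, and put $\lambda_0=\lambda$ and $\lambda_1=1-\lambda$. Use (\ref{eq:prod}) with $m=1,2$, together with $D_{uu}^K\le\binom\ell2$. For any sequence $k=o(n)$ and finite $\theta_i^K$,
\begin{equation}\label{eq:mv}
ER_i^K=\{1+o(1)\}(\ell-1)\lambda_ik\theta_i^K,\qquad\mathrm{Var}\,R_i^K\le C\,ER_i^K+o(k^2).
\end{equation}
Taking $K=\infty$ proves part~2.

\emph{Part 1.} Let $k$ be fixed. If $D_{uu}\ge2$, then after renumbering the measurements, $y_{u1}\sim y_{u2}$ and $y_{uj}\sim y_{u3}$ for some $j\ne3$. Split the other individuals into halves $B_1,B_2$. For each numbering, the indicator of this event is at most $e(y_{u1},y_{u2};B_1)\,e(y_{uj},y_{u3};B_2)$. Given the effect, integrate first over $y_{u3}$ and $B_2$. By (\ref{eq:crude}), the Cauchy--Schwarz inequality and dominated convergence,
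\[
P(D_{uu}\ge2)\le\frac Cn\int\|\psi_{i,z}\|^2\min\{1,\|\psi_{i,z}\|n^{-1/2}\}\,\pi_i(dz)=o(1/n).
\]
So all the $D_{uu}$ are $0$ or $1$ with probability tending to one.

On that event, a product of falling factorials of the counts in disjoint time intervals is a sum of products $\prod_rD_{u_ru_r}$ over distinct individuals. The complementary event contributes $o(1)$ to the mean of either expression, because (\ref{eq:prod}) bounds every moment of $|G_\inn|$. By (\ref{eq:prod}), the joint factorial moments converge to those of independent Poisson variables with the stated means. This proves the convergence to $\Pi$. The limit of $Z_\inn$ follows from Lemma~\ref{lem:rep}, since $\sum_uD_{uu}^2=|G_\inn|$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Set $\xi(x)=\xi_u$ for each measurement $x$ of individual $u$, and define
\[
T_w=\sum_x\sum_{y\sim x}\xi(x)\xi(y),\qquad T_d=\sum_x\xi(x)\deg(x).
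\]
The zero row sums of $\tilde D$ and the identity $\sum_u\xi_u=0$ give
\[
\tilde R(\tau)=\sum_{u<v}\tilde D_{uv}\xi_u\xi_v=\sum_{u<v}D_{uv}\xi_u\xi_v+\sum_u\mu_u\xi_u^2 .
\]
Therefore
\begin{equation}\label{eq:T}
\tilde R(\tau)=T_w/2+O(|G_\inn|+k),\qquad\sum_u\xi_uD_u=T_d+O(|G_\inn|).
\end{equation}
Also $Z_\inn=\varrho_nZ_{\out,d}+\sqrt{1-\varrho_n^2}\,\tilde Z_\inn$ and $\sum_uD_{uu}^2\le\binom\ell2|G_\inn|$. Hence, when $|G_\inn|>0$,
\begin{equation}\label{eq:signal}
\Delta_n^2\ge\frac{Z_\inn(\tau)^2}2\ge c\,\frac{\{(1-p)R_{\inn,1}(\tau)-pR_{\inn,2}(\tau)\}^2}{|G_\inn|}.
\end{equation}

We need two more lemmas. The first shows that a change in dependence has little effect on the between-individual counts. It bounds a second moment by resampling, in the spirit of Stein's method \citep{chatterjee}.

\begin{lemma}\label{lem:swap}
Under the assumptions of Theorem~\ref{thm:within}, $T_w$ and $T_d$ are $O_P(k\sqrt n)$. If $k\to\infty$, then $T_w=o_P(k\sqrt n)$ and $V_n=o_P(k)$.
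\end{lemma}

\begin{proof}
Write either sum as $T=\sum_x\xi(x)\phi(x)$, where $\phi(x)=\sum_{y\sim x}\zeta(y)$ and $\zeta$ is $\xi$ or $1$. By exchangeability,
\[
ET^2=Np(1-p)\big[E\{\phi(y_{11})T\}-E\{\phi(y_{n1})T\}\big].
\]
We couple the two expectations. Let $B$ contain individuals $2,\ldots,n-1$. Independently draw a point $x^*$ from $f$, and individuals $W_0$ from $F_0$ and $W_1$ from $F_1$. Given all of these, draw $S_0$ and $S_1$ independently, where $S_i$ has the law under $F_i$ of the other $\ell-1$ measurements given that the first is $x^*$. Define two samples with common part $B$ by
\[
\mathcal X:\ \mathbf y_1=(x^*,S_0),\ \mathbf y_n=W_1;\qquad
\mathcal X':\ \mathbf y_1=W_0,\ \mathbf y_n=(x^*,S_1).
\]
Both have the law of the data, because $f_0=f_1$.

Let $\phi,T$ and $\phi',T'$ be the values of $\phi(x^*)$ and $T$ in the two samples. Both graphs differ from $G(B)$ in $O(k)$ edges, so $|T-T'|\le Ck$. Let $\phi^+$ be the sum of $\zeta(y)$ over the neighbors $y\in B$ of $x^*$ in $G(\mathcal X\cup\mathcal X')$. Then
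\begin{equation}\label{eq:split}
\phi T-\phi'T'=(\phi-\phi^+)T-(\phi'-\phi^+)T'+\phi^+(T-T').
\end{equation}
Let $\kappa(x,S)$ count the edges of $G(\mathcal X)$ at $x$ that are destroyed by inserting $S$. By Lemma~\ref{lem:mst}(a), with $D$ computed from $\mathcal X$,
\[
|\phi-\phi^+|\le\kappa(x^*,S_1\cup W_0)+D_{11}+D_{1n}.
\]

Let $Y$ be $1$ or $|T|$, so that $Y$ is invariant under permutations within segments. Averaging over the second segment gives $E(D_{1n}Y)\le Ck\|Y\|_2/n$. By (\ref{eq:prod}), $ED_{11}^2\le Ck/n$, so $E(D_{11}Y)\le C\sqrt{k/n}\,\|Y\|_2$.

Given $\mathcal X$, the set $S_1\cup W_0$ can be generated by drawing $z$ from $\psi_{1,z}(x^*)\pi_1(dz)$ and then a set $S$ from a law $\mathcal L_z$ that does not depend on $\mathcal X$. For any $S$ with $2\ell-1$ points, Lemma~\ref{lem:mst}(c) gives $\sum_x\kappa(x,S)\le Ck$. By symmetry in $u\le\tau$,
\begin{align*}
E\{\kappa(x^*,S_1\cup W_0)Y\}
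&=\frac1\tau\iint E\Big\{Y\sum_{u\le\tau}\psi_{1,z}(y_{u1})\kappa(y_{u1},S)\Big\}\mathcal L_z(dS)\,\pi_1(dz)\\
&\le\frac{Ck}n\|Y\|_2\Big\{\int E\max_{u\le\tau}\psi_{1,z}(y_{u1})^2\,\pi_1(dz)\Big\}^{1/2}.
\end{align*}
For every $K$, the last integral is at most $K^2+n\int\|\psi_{1,z}I_{\psi_{1,z}>K}\|^2\pi_1(dz)$. It is therefore $o(n)$, as $\theta_1<\infty$. We have shown that
\[
E(|\phi-\phi^+|Y)\le\eta_n\|Y\|_2,\qquad\eta_n=n^{-1/2}\{C\sqrt k+o(k)\}.
\]
The same argument applies to $\mathcal X'$, using $\theta_0<\infty$.

Now (\ref{eq:split}) gives $\|T\|_2^2\le N\{2\eta_n\|T\|_2+Ck(E|\phi|+\eta_n)\}$, and hence
\[
\|T\|_2\le Cn\eta_n+C\sqrt{nk(E|\phi|+\eta_n)}.
\]
Since $|\phi|\le\gamma k$, this is $O(k\sqrt n)$. If $k\to\infty$ and $\zeta=\xi$, Lemma~\ref{lem:lln} gives $E\sum_x|\phi(x)|=o(kn)$. Thus $E|\phi|=o(k)$ and $\|T_w\|_2=o(k\sqrt n)$. In that case we also have
\[
\sum_us_u^2\le Ck\Big\{\sum_x|\phi(x)|+2|G_\inn|\Big\}=o_P(k^2n),
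\]
and (\ref{eq:basic}) yields $V_n=o_P(k)$.
\end{proof}

The second lemma bounds the denominator of $Z_{\out,d}$ from below. It is related to the fact that a positive proportion of the nodes of a Euclidean MST are leaves \citep{sse}.

\begin{lemma}\label{lem:spread}
Under the assumptions of Theorem~\ref{thm:within}, if $d\ge2$ and $k$ is fixed, then $\sum_u(D_u-2|G_\out|/n)^2\ge cn$ with probability tending to one.
\end{lemma}

\begin{proof}
Call a node $x$ \emph{shielded} at radius $r$ if the open ball of radius $r$ about $x$ contains no other node, while every ball of radius $r/4$ centered on its boundary contains at least $3\gamma k$ nodes. We first show that such a node has degree at most $k$.

Otherwise some $\mathcal T_s$ contains two edges $xy$ and $xy'$, with $xy$ the earlier. Since $d\ge2$, the boundary sphere is connected. So it carries points $o_1,\ldots,o_m$, with consecutive distances at most $r/4$, leading from the radial projection of $y$ to that of $y'$. By Lemma~\ref{lem:mst}(d), we can choose successively nodes $v_j$ within $r/4$ of $o_j$ such that all steps of the walk $y,v_1,\ldots,v_m,y'$ lie in $\mathcal E_k$. The first and last steps have length at most $|x-y'|-3r/4$, and the others at most $3r/4$. Together with $xy$, they join $x$ to $y'$ by edges of $\mathcal E_{s-1}$ that precede $xy'$. This contradicts Kruskal's rule.

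Let $A_0$ be the open unit ball. Fix finitely many disjoint sets $A_1,\ldots,A_q$ of positive volume in $\{1<|x|<2\}$ such that every ball of radius $1/4$ centered on the unit sphere contains one of them. Take $r=n^{-1/d}$ and condition on $\mathbf y_1$. Almost surely, its measurements are distinct Lebesgue points of $f$ at which $f>0$.

For large $n$, the sets $y_{1j}+rA_l$, with $1\le j\le\ell$ and $0\le l\le q$, are disjoint. Let $H$ be their union. Two given measurements of another individual both fall in $H$ with probability
\[
\int\Big(\int_H\psi_{i,z}f\Big)^2\pi_i(dz)\le\Big(\int_Hf\Big)\int\Big(\int_H\psi_{i,z}^2f\Big)\pi_i(dz)=o(1/n),
\]
because $\theta_i<\infty$ and the volume of $H$ tends to zero. Each other individual thus places a measurement in $y_{1j}+rA_l$, and no other in $H$, with probability $\{\ell f(y_{1j})\mathrm{vol}(A_l)+o(1)\}/n$.

The counts in these sets therefore converge to independent Poisson variables with positive means. With positive limiting probability, they are zero for $l=0$ and at least $3\gamma k$ for $l\ge1$. In that case all measurements of individual~1 are shielded. By Fatou's lemma, $\liminf_nP(D_1\le k\ell)>0$.

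The number of individuals with $D_u\le k\ell$ thus has mean at least $cn$. By Lemma~\ref{lem:mst}(c), it changes by $O(1)$ when one individual is replaced, so its variance is $O(n)$ by the Efron--Stein inequality. Since $2|G_\out|/n\to2k\ell$ in probability, the lemma follows.
\end{proof}

\emph{Proof of part 1.} Apply Lemma~\ref{lem:lln} with $g=1$ to the four ordered pairs of types. By (\ref{eq:basic}) and (\ref{eq:T}), in probability,
\[
\frac{\tilde R(\tau)}{kN}\to\lambda^2(1-\lambda)^2\int\frac{(f_0-f_1)^2}{\lambda f_0+(1-\lambda)f_1}>0 .
\]
Hence $\Delta_n\ge Z_{\out,w}(\tau)\ge c\sqrt{kn}$ with probability tending to one. As $V_n=O_P(k)$, we get $nV_n/\Delta_n^2=O_P(1)$, and part~1 of Theorem~\ref{thm:general} applies.

\emph{Proof of part 2(a).} By Theorem~\ref{thm:within}, $|G_\inn|=O_P(k)$ and
\[
\{(1-p)R_{\inn,1}(\tau)-pR_{\inn,2}(\tau)\}/k\to(\ell-1)\lambda(1-\lambda)(\theta_0-\theta_1)\ne0
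\]
in probability. By (\ref{eq:signal}), $\Delta_n\ge c\sqrt k$ with probability tending to one, so the test is consistent.

Lemma~\ref{lem:swap}, (\ref{eq:basic}) and (\ref{eq:T}) give $Z_{\out,w}(\tau)=o_P(\sqrt k)$. By (\ref{eq:doob}),
\[
\max_t|Z_{\out,w}(t)|\le|Z_{\out,w}(\tau)|+O_P(\sqrt{V_n})=o_P(\sqrt k).
\]
With probability tending to one, $M(\htau)$ is therefore attained by a linear statistic. Using (\ref{eq:peel}) with $1$ in place of $V_n$, we obtain $\htau-\tau=O_P(n/k)$.

\emph{Proof of part 2(b).} By symmetry, assume $\theta_0<\infty=\theta_1$. By (\ref{eq:mv}), $R_{\inn,1}(\tau)=O_P(k)$. For finite $K$, we have $R_{\inn,2}(\tau)\ge R_1^K$, so (\ref{eq:mv}) and Chebyshev's inequality give
\[
\limsup_nP\{R_{\inn,2}(\tau)<ck\theta_1^K\}\le C/\theta_1^K,
\]
with constants that do not depend on $K$. Since $\theta_1^K\to\infty$ as $K\to\infty$, we get $R_{\inn,2}(\tau)/k\to\infty$ in probability. By (\ref{eq:signal}), $\Delta_n^2/k\to\infty$ in probability. As $V_n=O_P(k)$, part~1 of Theorem~\ref{thm:general} gives both conclusions.

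\emph{Proof of part 2(c).} Pass to a subsequence along which $k$ is constant. Condition~\ref{c:V} holds by (\ref{eq:basic}). The degrees are bounded, so Lemma~\ref{lem:spread} gives Condition~\ref{c:hub}. By Theorem~\ref{thm:within}, $|G_\inn|=O_P(1)$. Lemmas~\ref{lem:swap} and~\ref{lem:spread}, with (\ref{eq:basic}) and (\ref{eq:T}), then show that $Z_{\out,w}(\tau)$ and $Z_{\out,d}(\tau)$ are $O_P(1)$.

If $0<|G_\inn|\le n/2$, then $\sum_u(D_{uu}-|G_\inn|/n)^2\ge|G_\inn|/2$, and so $\sum_u|a_u'|\le\sqrt{8|G_\inn|}$. If $|G_\inn|=0$, then $a'=0$. Hence $Z_\inn(\tau)=O_P(1)$ and
\[
|\varrho_n|\le\max_u|a_u|\sum_u|a_u'|=o_P(1).
\]
It follows that $\tilde Z_\inn(\tau)=O_P(1)$, and therefore $\Delta_n=O_P(1)$. By part~2 of Theorem~\ref{thm:general}, neither the test nor $\htau$ is consistent. \qed

\end{document}
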